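# Spectral Boosting under Nonlinear Hidden Confounding: A Logarithmic Barrier for Kernels and a Minimax-Optimal Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral boosting fits trees to filtered residuals in order to remove hidden confounding, and a kernel version has been proposed for confounders that act nonlinearly. We determine what this approach can achieve for a sparse additive causal function when covariates and outcome depend on a latent variable through unknown Hölder functions. Boosting with the Gaussian-kernel loss is consistent, at a logarithmic rate. Tuning cannot make this rate polynomial: in an explicit model, every fit that does not increase the loss has error at least a negative power of $\log n$, simultaneously for all Gaussian, Matérn and other dimension-free radial kernels and all hyperparameters. We then construct a localized spectral loss under which plain early-stopped boosting attains $n^{-2\alpha/(2\alpha+1)}$, the minimax rate without confounding. With at least $\sqrt n$ covariates, this holds whenever the dimension $q$ and smoothness $\beta$ of the confounding satisfy $q<\beta(4+2/\alpha)$, and no estimator achieves it beyond this threshold. Our trees split on one covariate at a time. We show that already at depth two, boosting can pass its error on to irrelevant covariates and converge with an arbitrarily small exponent, which we compute exactly.

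**Keywords:** boosting, causal inference, nonlinear confounding, kernel random effects, minimax rates

## 1 Introduction

A latent variable that affects both covariates and outcome biases any regression of one on the other. If it affects many covariates, it can be adjusted for without being observed. Spectral deconfounding (Ćevid et al., 2020), which builds on the LAVA estimator (Chernozhukov et al., 2017), does so by downweighting the leading singular directions of the design. Guarantees are available for additive models (Scheidegger et al., 2025) and known link functions (Wang and Shah, 2025), and the loss has been used in random forests (Ulmer et al., 2025). In all of this theory, the confounder enters the covariates and the predictor of the outcome linearly.

Nava, Bühlmann and Sigrist (2026) combine spectral losses with gradient boosting. For nonlinear confounding, they propose the loss of a mixed model with a kernel random effect. Their theorem concerns the bias of boosting with a linear least-squares base learner, under linear confounding and for a signal asymptotically orthogonal to the leading singular directions. They leave open a theory for trees, stopping rules that remain valid under distribution shift, and the question of when a kernel removes nonlinear confounding.

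Our main result answers the last question for smooth confounders of fixed dimension. **A radial kernel removes nonlinear confounding, but in the worst case only logarithmically fast. A different spectral loss removes it at no cost in the rate.** We establish this in four steps.

First, we prove a finite-sample oracle inequality for spectral boosting with a fixed learning rate and an explicit stopping rule. It needs no sample splitting or spectral separation of the signal, and it controls the error under interventions. Second, we show that the Gaussian-kernel loss is consistent, and we prove a logarithmic lower bound that covers every descent algorithm and every data-driven choice of a dimension-free radial kernel. Third, we construct a loss under which the same boosting algorithm is minimax optimal. Fourth, we solve the population dynamics of boosting with depth-two trees in a one-factor model, which shows why the base learner matters.

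Several ingredients come from earlier work. El Karoui (2010) showed that high-dimensional noise shifts the argument of a radial kernel, and Smale and Zhou (2003) that analytic kernels can approximate at only a logarithmic rate. Donhauser et al. (2021) give a related obstruction for kernel regression. Our lower bound needs, in addition, a matrix comparison that is uniform over all kernels and variance components.

Comparing observations through the rows of a Gram matrix goes back to Zhang et al. (2017). Auerbach (2022), Feng (2026) and Deaner et al. (2026) combine such comparisons with local smoothing to adjust for nonlinear latent confounders. They study designated treatments, with other data serving as proxies. Here the target is a function of unknown covariates, and every covariate is both a proxy and a candidate cause, as in Wang and Blei (2019). The product form of our bias term is that of Robinson (1988), and the argument excluding false selections follows the incoherence analysis of greedy algorithms (Tropp, 2004).

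**Organization of the paper.** Section 2 introduces the model and the algorithm. Section 3 states the oracle inequality, Section 4 treats kernel losses, and Section 5 the localized loss. Section 6 considers deeper trees and interactions, and Section 7 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_W^2=v^\top Wv$, and $\ell=\log(np)$. A function of $X$ or $H$ is identified with the vector of its $n$ sample values. The class $C^\beta(L)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, the highest ones being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Constants $c,C>0$ may change from line to line.

## 2 Background on nonlinear confounding and spectral boosting

### 2.1 The model

We observe $n$ independent copies of $(X,Y)$ from

$$X=\phi(H)+E,\qquad Y=f_0(X)+g(H)+\varepsilon,$$

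where $X\in[0,1]^p$, $H$ is hidden, and $\phi(h)=\mathbb E[X\mid H=h]$. We also write $X$ for the $n\times p$ design matrix and $Y$ for the response vector.

**Assumption 1 (Conditional independence and overlap).** Given $H=h$, the covariates are independent, with densities $\pi_j(\cdot\mid h)$ taking values in $[1/L,L]$. Moreover, $\mathbb E[e^{t\varepsilon}\mid X,H]\le e^{L^2t^2/2}$ for all $t$.

**Assumption 2 (Sparse additive signal).** We have $f_0(x)=\sum_{j\in S}f_j(x_j)$ for an unknown set $S$ of size at most $s\ge1$, where $\int f_j=0$ and $f_j\in C^\alpha(L)$ with $\alpha>1/2$.

**Assumption 3 (Smooth dense confounding).** The confounder takes values in $[0,1]^q$. The functions $g$ and $\pi_j(x\mid\cdot)$ belong to $C^\beta(L)$ with $\beta\ge1$. With $k(h,u)=\langle\phi(h),\phi(u)\rangle/p$,

$$\mathbb E\{k(h,H)-k(h',H)\}^2\ge\|h-h'\|^2/L^2\qquad\text{for all }h,h'\in[0,1]^q.\tag{1}$$

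If $\phi(h)=\phi_0+\Gamma^\top h$ and $\operatorname{Cov}(H)\succeq cI$, then (1) follows from the usual density condition $d_{\min}(\Gamma)\gtrsim\sqrt p$. In general, $\phi$ need not have finite rank, $g$ need not lie in the span of its coordinates, and $H$ need not have a density. Let $\mathcal P$ be the class of models satisfying Assumptions 1–3.

Since $f_0$ is identified only up to a constant, we measure error by

$$R_\mu(f)=\operatorname{Var}_\mu(f-f_0).$$

We call $\mu$ *admissible* if it is the empirical law $\mathbb P_n$ of the covariates, or if its one-dimensional marginals have densities at most $L$. This covers the observational law, as well as interventions that change the dependence among the covariates arbitrarily.

In asymptotic statements, $\alpha,\beta,q,s,L$ are fixed and $n^{1/A}\le p\le n^A$ for a fixed $A$. Constants may then depend on these quantities. "With high probability" means with probability tending to one, uniformly over the model class.

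### 2.2 Gradient boosting with a spectral loss

A spectral loss is $\frac12\|Y-f\|_W^2$, where $W=W(X)$ satisfies $0\preceq W\preceq I$ and $W\mathbf 1=0$.

Let $V$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil-1$ on $B\ge2$ equal subintervals of $[0,1]$. A base learner is an element of $V$ applied to one covariate. It is a tree with $B$ leaves on a binned covariate, with constant leaves when $\alpha\le1$. Let $P_j$ be the least-squares projection in $\mathbb R^n$ associated with covariate $j$.

**Algorithm 1 (Spectral boosting with a gain threshold).** Fix a learning rate $\nu\in(0,1]$ and a threshold $\tau>0$. Start from $f=0$ and repeat:

1. Compute $z=W(Y-f)$ and the gains $G_j=\sqrt n\,\|P_jz\|/\operatorname{tr}W$.
2. If $\max_jG_j\le\tau$, return $\hat f=f$.
3. Otherwise, fit the base learner with the largest gain to $z$ by least squares, and add $\nu$ times this fit to $f$.

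This is the fixed-loss algorithm of Nava et al. (2026), with a specific base learner and stopping rule.

## 3 An Oracle Inequality for Spectral Boosting

The main difficulty is that $W$ is computed from the same covariates that the trees split on. We handle it by requiring that no single covariate has much influence on the loss. Call $W$ **$\delta$-stable** if

$$W(X)\preceq e^\delta\,W(X')\quad\text{whenever }X,X'\in[0,1]^{n\times p}\text{ differ in one column}.$$

For numbers $N\in(0,n]$ and $\rho_X,\rho_Y\ge0$, let $\Omega$ be the event

$$\operatorname{tr}W\ge N,\qquad\sup_{j,x}\|\pi_j(x\mid\cdot)\|_W^2\le\rho_X^2\operatorname{tr}W,\qquad\|g\|_W^2\le\rho_Y^2\operatorname{tr}W.$$

Thus $N$ is an effective sample size, while $\rho_X$ and $\rho_Y$ measure the confounding left in the covariates and in the outcome. Put

$$\eta=\delta+\rho_X+\sqrt{\frac{B(B+\ell)}N},\qquad\tau_0=B^{-\alpha}+\sqrt{\frac{B+\ell}N}+\rho_Y\Big(\rho_X+\delta+\sqrt{\frac{B\ell}N}\Big).$$

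**Theorem 3.1 (Oracle inequality).** Suppose that Assumptions 1 and 2 hold and that $W$ is $\delta$-stable. There are constants $c,C$, depending only on $\alpha$ and $L$, with the following property. If $s\eta\le c$ and $\tau\ge C\tau_0$, then with probability at least $\mathbb P(\Omega)-C/n$:

1. Algorithm 1 stops within $Csn(\nu N)^{-1}\log\{2s(1+1/\tau)\}$ rounds;
2. it never selects a covariate outside $S$;
3. $R_\mu(\hat f)\le Cs^2\tau^2$ for all admissible $\mu$.

**Discussion.** The first two terms of $\tau_0$ are the approximation and estimation errors of an unconfounded problem with $N$ observations. Confounding enters only through a product, so the two filtering errors multiply. The theorem places no restriction on the space in which $H$ lives. The signal may also be strongly correlated with $H$, because each $f_j$ is determined by the variation of $X_j$ given $H$. The proof is in Appendix A.

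## 4 Kernel Deconfounding and Its Logarithmic Barrier

We first consider the Gaussian kernel $K_{il}=\exp(-\|X_i-X_l\|^2/p)$, in a mixed model with an intercept:

$$\|v\|_W^2=\min_{a\in\mathbb R}\,(v-a\mathbf 1)^\top\{I+K/(n\lambda)\}^{-1}(v-a\mathbf 1),\qquad\lambda=\min(n,p)^{-1/2}.\tag{2}$$

**Theorem 4.1 (Consistency).** Under Assumptions 1–3, run Algorithm 1 with the loss (2), $B=\lceil n^{1/(2\alpha+1)}\rceil$ and $\tau=C_1(\log\log n/\log n)^{2\beta}$, where $C_1$ is a large constant. With high probability, for all admissible $\mu$,

$$R_\mu(\hat f)\le C\Big(\frac{\log\log n}{\log n}\Big)^{4\beta}.$$

One might hope to do better with a narrower bandwidth, a rougher kernel, or empirical Bayes. To cover all of these, let $\mathcal S$ be the set of matrices

$$\Sigma=\sigma^2I+\big(\kappa(\|X_i-X_l\|^2/p)\big)_{i,l},\qquad\kappa(t)=\int_{[0,\infty)}e^{-\gamma t}\,d\Lambda(\gamma),$$

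where $\sigma^2>0$ and $\Lambda$ is any finite measure. By Schoenberg (1938), these are exactly the continuous radial kernels that are positive semidefinite in every dimension. They include the Gaussian, Matérn and rational quadratic kernels, with every length scale and variance.

**Theorem 4.2 (Logarithmic barrier).** Let $q=2$, let $L$ be large enough, and suppose that $p\ge n(\log n)^{8\beta+2}$. There is a sequence of models in $\mathcal P$, with $|S|=1$, under which the following holds with probability tending to one. Simultaneously for all $\Sigma\in\mathcal S$ and all functions $f$,

$$\|Y-f\|_{\Sigma^{-1}}\le\|Y\|_{\Sigma^{-1}}\quad\Longrightarrow\quad R_{\mathbb P_n}(f)\ge c(\log n)^{-8\beta}.$$

**Discussion.** The premise says only that $f$ fits no worse than the zero function. It holds at every round of boosting with a fixed loss, least-squares trees of any depth, and $\nu\|\Sigma^{-1}\|\le2$. It holds for penalized minimizers whose penalty is smallest at zero. It also holds for an empirical-Bayes fit whose marginal likelihood, at the final hyperparameters, is at least that of $f=0$.

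The obstruction comes from the idiosyncratic noise $E$. Two observations with the same confounder are still at squared distance of order $p$. The off-diagonal entries of the kernel matrix therefore evaluate $\kappa$ only away from zero, where every such kernel is analytic. The roughness of a Matérn kernel merely adds to the diagonal. As a result, confounding that oscillates at frequency $\log n$ passes through the filter. Both proofs are in Appendix B.

## 5 Minimax-Optimal Deconfounding with a Localized Spectral Loss

The remedy is to average out the noise before measuring distances. Let $z_1,\dots,z_n$ be the rows of $XX^\top/(p\sqrt n)$. If $X=UDV^\top$, their distances are those between the rows of $UD^2/(p\sqrt n)$, so the leading singular directions dominate. Set

$$b=\max\Big\{\Big(\frac{\log n}n\Big)^{1/q},\Big(\frac{\log n}{\min(n,p)}\Big)^{1/(2\beta)}\Big\},\qquad w_{il}=\frac{e^{-\|z_i-z_l\|/b}}{\sum_{l'}e^{-\|z_i-z_{l'}\|/b}}.$$

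Let $r=\lceil\beta\rceil-1$ and $\Psi(z)=(z,z^{\otimes2},\dots,z^{\otimes r})$, which is empty if $r=0$. Around each observation, we profile out a local polynomial random effect:

$$v^\top Q_iv=\min_{a,u}\Big[\sum_lw_{il}\{v_l-a-\langle u,\Psi(z_l-z_i)\rangle\}^2+b^{2\beta}\|u\|^2\Big].\tag{3}$$

The **localized spectral loss** uses $W=Q/\|Q\|$, where $Q=\sum_iQ_i$. Each $Q_i$ is obtained from an $n\times n$ kernel ridge system. Neither $H$ nor $\phi$ is estimated.

**Theorem 5.1 (Rate of the localized loss).** Put

$$\mathcal R_n=n^{-2\alpha/(2\alpha+1)}+(\log n)^{8\beta}\big(n^{-4\beta/q}+p^{-2}\big).$$

Under Assumptions 1–3, run Algorithm 1 with the localized loss, $B=\lceil n^{1/(2\alpha+1)}\rceil$ and $\tau=C_1\mathcal R_n^{1/2}$, where $C_1$ is a large constant. With high probability, it stops within $C\nu^{-1}\log n$ rounds, selects only covariates in $S$, and satisfies $R_\mu(\hat f)\le C\mathcal R_n$ for all admissible $\mu$.

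In particular, if $p\ge\sqrt n$ and $q<\beta(4+2/\alpha)$, then

$$R_\mu(\hat f)\le Cn^{-2\alpha/(2\alpha+1)}.$$

The last rate is minimax even when $g=0$ and $S$ is known (Stone, 1982). The threshold on $q$ cannot be raised by any method.

**Proposition 5.2 (Sharpness of the threshold).** Let $q>\beta(4+2/\alpha)$, let $L$ be large enough, and let $\mu$ be uniform on $[0,1]^p$. For large $n$ and every estimator $\tilde f$, even one that observes $H$,

$$\sup_{P\in\mathcal P}P\Big(R_\mu(\tilde f)\ge c\,n^{-8\beta/\{q+\beta(4+2/\alpha)\}}\Big)\ge c.$$

This rate is polynomially slower than $n^{-2\alpha/(2\alpha+1)}$.

**Discussion.** The models of Theorem 4.2 satisfy the conditions of Theorem 5.1. On the same data, changing the loss thus improves a logarithmic error to the optimal polynomial one. For $\alpha=\beta=2$, up to nine hidden confounders acting through unknown nonlinear maps have no effect on the rate. The proofs are in Appendix C.

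## 6 Extensions: Deeper Trees and Interactions

### 6.1 Trees of depth two

Boosting is usually run with trees that combine several covariates. We examine this in the most favorable setting, with infinite data and perfect deconfounding. The pseudo-response is then

$$Y-f(X)-\mathbb E[Y-f(X)\mid H].$$

Let $H$ be uniform on $\{-1,1\}$. Let $X_1,\dots,X_p\in\{-1,1\}$ be conditionally independent with $\mathbb E[X_j\mid H]=\sqrt\varrho\,H$, where $1/2<\varrho<1$. Take $f_0(x)=x_1$, any $g$, and $\mathbb E[\varepsilon\mid X,H]=0$. Trees are grown greedily by least squares, and ties go to the smallest index. Write $f^{(m)}$ for the $m$-th iterate, started from zero.

**Theorem 6.1 (Exact exponent at depth two).** With stumps, $\mathbb E(f^{(m)}-f_0)^2=\{1-\nu(1-\varrho)\}^{2m}$. With trees of depth two, for all $m<p$,

$$\varrho\,(m+1)^{-2(1-\vartheta)/\vartheta}\le\mathbb E(f^{(m)}-f_0)^2\le C_{\nu,\varrho}\,(m+1)^{-2(1-\vartheta)/\vartheta},$$

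where $\vartheta\in(0,1)$ solves

$$\Big(1-\frac\nu{1+\varrho}\Big)^\vartheta+\Big(\frac{\nu\varrho}{1+\varrho}\Big)^\vartheta=1.$$

If $\nu\to0$ while $\nu m$ stays bounded, the error is at least $\varrho^3-o(1)$.

For $\nu=0.05$ and $\varrho=0.9$, the exponent $2(1-\vartheta)/\vartheta$ is about $0.045$. Stumps reduce the error from $1$ to below $10^{-4}$ in a thousand rounds, whereas depth-two trees leave it above $0.46$ after a million. Each second split uses a new irrelevant covariate as a proxy for $H$. The resulting small errors add up along the confounder, where the loss cannot see them.

### 6.2 Interactions

The localized loss does handle interactions when the tree is chosen to minimize the loss itself, as proposed by Ulmer et al. (2025). For $|J|=s$, let $V_J$ be the tensor product of $V$ over the covariates in $J$.

**Proposition 6.2.** Suppose that Assumptions 1 and 3 hold, and that $f_0$ is a $C^\alpha(L)$ function of $s$ unknown covariates, with $\alpha>s/2$. Let $\hat f$ minimize the localized loss over $\bigcup_{|J|=s}V_J$, with $B=\lceil n^{1/(2\alpha+s)}\rceil$. With high probability,

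$$R_{P_X}(\hat f)\le C\big\{n^{-2\alpha/(2\alpha+s)}+(\log n)^{8\beta}(n^{-4\beta/q}+p^{-2})\big\}.$$

Both results are proved in Appendix D.

## 7 Conclusion

Spectral boosting can recover a sparse causal function under nonlinear hidden confounding as fast as if there were no confounding. Both the loss and the base learner matter. Radial kernels on the raw covariates can be exponentially less sample-efficient than the localized loss, and trees that mix covariates can keep their error aligned with the confounder.

The results have limits. They assume conditionally independent covariates, and our tuning uses the parameters of the model class. The powers of the logarithm in Theorems 4.1 and 4.2 differ, and the lower bound concerns the in-sample error for $p$ slightly larger than $n$ or beyond. Theorem 6.1 describes the population algorithm. Adaptive tuning and weakly dependent noise remain open.

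## Appendix A. Proofs for Section 3

Besides the Hoeffding and bounded-difference inequalities, we use two standard results.

*Convex concentration* (Talagrand; see Boucheron et al., 2013). Let $\xi$ have independent entries bounded by $a$, and let $F\ge0$ be convex and 1-Lipschitz. For $t\ge1$, we have $|F(\xi)-(\mathbb EF(\xi)^2)^{1/2}|\le Ca\sqrt t$ with probability at least $1-4e^{-t}$.

*Matrix Chernoff* (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, whose mean has extreme eigenvalues $\lambda_-\le\lambda_+$. For $t\in[0,1]$, its spectrum lies in $[(1-t)\lambda_-,(1+t)\lambda_+]$ with probability at least $1-2d\exp\{-t^2\lambda_-/(3a)\}$.

Throughout, $T=\operatorname{tr}W$.

### A.1 A stable loss measures conditional covariances

**Lemma A.1.** Let Assumption 1 hold and let $W$ be $\delta$-stable. Let $F$ be a vector-valued function of at most $d$ covariates. For some $D\ge1$, suppose that $F$ has dimension at most $C_0D$, that $\sup\|F\|^2\le C_0D$, and that $\int FF^\top\preceq C_0I$. Let $\mathbf F$ have rows $F(X_i)^\top$, and put $M=\mathbb E[\mathbf F\mid H_1,\dots,H_n]$. Assume that $\eta_D:=\delta+\rho_X+\sqrt{D(D+\ell)/N}\le1$.

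Outside an event of probability $C(np)^{-d}$, the conditions

$$T\ge N,\qquad\|W^{1/2}M\|\le C_0\rho_X\sqrt T,\qquad\|g\|_W\le\rho_Y\sqrt T$$

imply, for some probability weights $\omega_i$, that

$$\Big\|\mathbf F^\top W\mathbf F/T-\sum_i\omega_i\operatorname{Cov}(F(X)\mid H=H_i)\Big\|\le C\eta_D,\tag{4}$$

$$\|\mathbf F^\top W(g+\varepsilon)\|/T\le C\Big\{\sqrt{(D+\ell)/N}+\rho_Y\big(\rho_X+\delta+\sqrt{D\ell/N}\big)\Big\}.\tag{5}$$

Here $C$ depends only on $d,C_0,L$.

*Proof.* Let $W'$ be $W$ evaluated after setting to zero the columns on which $F$ depends, and let $T'=\operatorname{tr}W'$. Stability gives $e^{-d\delta}W'\preceq W\preceq e^{d\delta}W'$. Hence $T'/T\in[e^{-d\delta},e^{d\delta}]$, and

$$|v^\top(W-W')v'|\le C\delta\,\|v\|_{W'}\|v'\|_{W'}.\tag{6}$$

Condition on all $H_i$ and on the remaining columns. Then $W'$ is fixed, and $Z=\mathbf F-M$ has independent centered rows of norm at most $C\sqrt D$. Put $\omega_i=W'_{ii}/T'$, and let $\Gamma\preceq CI$ be the weighted covariance in (4). For a unit vector $u$, we have $\mathbb E\|Zu\|_{W'}^2=T'u^\top\Gamma u$.

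Apply convex concentration to $\|Zu\|_{W'}$ with $t=C(D+\ell)$, for each $u$ in a $1/4$-net of size at most $9^{C_0D}$. This yields

$$\|Z^\top W'Z-T'\Gamma\|\le C\big(\sqrt{T'Dt}+Dt\big)\le C\eta_DT.$$

In particular, $\|W'^{1/2}Z\|\le C\sqrt T$. The terms of $\mathbf F^\top W'\mathbf F$ that involve $M$ therefore have norm at most $C\rho_XT$. Together with (6), this proves (4).

For (5), write

$$\mathbf F^\top Wg=\mathbf F^\top(W-W')g+M^\top W'g+Z^\top W'g.$$

The first two terms have norms at most $C\delta\rho_YT$ and $C\rho_X\rho_YT$. The third is a sum of conditionally independent centered vectors. By the bounded-difference inequality, its norm is at most $C\sqrt{D\ell}\,\|W'g\|\le C\rho_Y\sqrt{D\ell T}$.

Finally, condition on all $X_i$ and $H_i$. Sub-Gaussianity and the same net give $\|\mathbf F^\top W\varepsilon\|\le C\|W\mathbf F\|\sqrt{D+\ell}$. By (4) and $W^2\preceq W$, we have $\|W\mathbf F\|^2\le CT$. ∎

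### A.2 Proof of Theorem 3.1

Let the vector $e(x)$ list an $L^2[0,1]$-orthonormal basis of the functions in $V$ with integral zero, so that $\|e(x)\|^2\le CB$. Projection onto $V$ gives $f_j=e^\top\theta_j^*+\tilde f_j$ with $\|\tilde f_j\|_\infty\le CB^{-\alpha}$. Both terms vanish for $j\notin S$. Let $\Phi_j$ have rows $e(X_{ij})^\top$, and put $\Gamma_{jk}=\Phi_j^\top W\Phi_k/T$.

Apply Lemma A.1, with $d=2$ and $D=B$, to each vector $(e(x_j),B^\alpha\tilde f_j(x_j))$ and to each concatenation of two such vectors. Its condition on $M$ holds on $\Omega$, since

$$\Big\|\int u(x)\pi_j(x\mid\cdot)\,dx\Big\|_W\le\rho_X\sqrt T\int|u|.$$

Conditional covariances between distinct covariates vanish. Also, $\operatorname{Var}(u(X_j)\mid H)\ge L^{-1}\int u^2$ whenever $\int u=0$. Thus, on $\Omega$ and outside an event of probability $C/n$, for all $j\ne k$,

$$cI\preceq\Gamma_{jj}\preceq CI,\qquad\|\Gamma_{jk}\|\le C\eta,\qquad\Big\|\Phi_j^\top W\Big(\sum_{k'\in S}\tilde f_{k'}+g+\varepsilon\Big)\Big\|\le CT\tau_0.\tag{7}$$

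In the last bound, the approximation errors contribute at most $CTB^{-\alpha}(1+s\eta)$.

The condition $s\eta\le c$ makes $B\ell/n$ small. By matrix Chernoff, outside a further event of probability $C/n$, all the empirical second-moment matrices of $(1,e(X_{ij}))$ have spectrum in $[1/(2L),2L]$. Since $\mathbf 1^\top z=0$, it follows that $G_j\asymp\|\Phi_j^\top z\|/T$.

Suppose that the current fit is a constant plus $\sum_{k\in S}e(x_k)^\top\theta_k$, as it is initially. Put $\Delta_k=\theta_k^*-\theta_k$, $\Delta=\max_k\|\Delta_k\|$ and $G=\max_jG_j$. By (7),

$$\Big\|\Phi_j^\top z/T-\sum_{k\in S}\Gamma_{jk}\Delta_k\Big\|\le C\tau_0.$$

Taking an index $j$ that attains $\Delta$, and using that $s\eta$ is small, gives $\Delta\le C(G+\tau_0)$. For $j\notin S$, we then have

$$G_j\le Cs\eta(G+\tau_0)+C\tau_0.$$

This is less than $G$ whenever $G>\tau$. By induction, only covariates in $S$ are selected.

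Because $W\preceq I$ and $\nu\le1$, each round reduces $\|Y-f\|_W^2$ by at least $\nu\|P_jz\|^2=\nu T^2G^2/n$. The block matrix $(\Gamma_{jk})_{j,k\in S}$ has spectrum in $[c,C]$. Before stopping, the excess of $\|Y-f\|_W^2$ over its minimum in $(\theta_k)_{k\in S}$ therefore lies between $cTG^2$ and $CsTG^2$. Each round removes a fraction at least $c\nu N/(sn)$ of this excess. Initially $G\le C(1+\tau_0)$, which gives the bound on the number of rounds.

On stopping, $\Delta\le C\tau$. Each of the at most $s$ components of $\hat f-f_0$ then has variance at most $C\tau^2$ under any admissible $\mu$. The triangle inequality completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Changing one column changes $K$ by at most $n/p$ in norm. Hence (2) is $\delta$-stable with $\delta=1/(p\lambda)\le p^{-1/2}$. Profiling the intercept lowers the trace by at most one, so Jensen's inequality gives $T\ge n/2-1$. For every $u$ in the reproducing kernel Hilbert space $\mathcal H$, the variational form of kernel ridge regression gives

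$$\|v\|_W^2\le\sum_i\{v_i-u(X_i)\}^2+n\lambda\|u\|_{\mathcal H}^2.\tag{8}$$

We construct a good $u$ for each $v\in C^\beta(L)$.

The function $k(h,\cdot)-k(h',\cdot)$ is $C\|h-h'\|$-Lipschitz. By (1), its supremum norm is at least $\|h-h'\|/L$. Take a sufficiently fine grid $u_1,\dots,u_M$, with $M$ constant, and define

$$t(x)=\big(\langle x,\phi(u_a)\rangle/p\big)_{a\le M}\in[0,1]^M,\qquad\bar t=t\circ\phi.$$

The coordinates of $\bar t$ lie in $C^\beta(C)$, and $\|\bar t(h)-\bar t(h')\|\ge\|h-h'\|/(2L)$.

Put $m_2(h)=\mathbb E[\|X\|^2/p\mid H=h]$ and $\tilde v=ve^{m_2}\in C^\beta(C)$. There is a function $U\in C^\beta(C)$ on $[-1,1]^M$ with $\tilde v=U\circ\bar t$. For $\beta=1$, this is Lipschitz extension.

For $\beta>1$, extend $\bar t$ and $\tilde v$ beyond the cube, and let $A$ be the Jacobian of $\bar t$ at a point $h_0$ of the cube. Its pseudoinverse $A^+$ has bounded norm, so $A^+\bar t$ has a $C^\beta(C)$ inverse on a ball of fixed radius. On a small ball around $\bar t(h_0)$, take $y\mapsto\tilde v\{(A^+\bar t)^{-1}(A^+y)\}$. By the lower Lipschitz bound, this equals $\tilde v(h)$ at every point $\bar t(h)$ of that ball. A partition of unity over boundedly many such balls gives $U$.

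By Jackson's theorem, some polynomial $P$ of degree at most $d$ satisfies $\|P-U\|_\infty\le Cd^{-\beta}$ on $[-1,1]^M$. Expanding $P$ in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^d$. Set

$$u(x)=e^{-\|x\|^2/p}P(t(x)).$$

The kernel equals $e^{-\|x\|^2/p}e^{-\|x'\|^2/p}\sum_j(2\langle x,x'\rangle/p)^j/j!$, and $\|\phi(u_a)\|^2\le p$. Hence $\|u\|_{\mathcal H}^2\le C^dd!$. With $d=\lfloor c\log n/\log\log n\rfloor$ and $c$ small, $\lambda\|u\|_{\mathcal H}^2\le\lambda^{1/2}$.

By Hoeffding's inequality, with high probability all $t(X_i)$ and $\|X_i\|^2/p$ are within $C\sqrt{\log n/p}$ of $\bar t(H_i)$ and $m_2(H_i)$. On this event, which does not depend on $v$, we have $|u(X_i)-v(H_i)|\le Cd^{-\beta}$. By (8), $\Omega$ then holds with $N=n/3$ and $\rho_X=\rho_Y=Cd^{-\beta}$. Since $\alpha>1/2$, we have $\eta\to0$, and $\tau_0\le Cd^{-2\beta}$. Theorem 3.1 applies. ∎

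### B.2 Proof of Theorem 4.2

**The model.** Let $\Theta$ be uniform on $[0,2\pi)$ and $H=(\frac12,\frac12)+\frac14(\cos\Theta,\sin\Theta)$. Let $\iota(j)$ cycle through $1,\dots,q$. For $j\ge2$, set

$$\pi_j(x\mid h)=1+(h_{\iota(j)}-\tfrac12)\operatorname{sign}(x-\tfrac12).\tag{9}$$

Put $m=\lceil\log n\rceil$, $a=m^{-\beta}/4$, $\theta=a^2/2$ and $\psi(x)=\cos\pi x$. Using a smooth radial cutoff, extend $\cos m\Theta$ from the circle to a function $\chi\in C^\beta(Cm^\beta)$ with $|\chi|\le1$. Define

$$\pi_1(x\mid h)=1+a\chi(h)\psi(x),\qquad g=a\chi,\qquad f_0(x)=-\theta\psi(x_1).$$

Let $Y\in\{-1,1\}$ have conditional mean $f_0(X)+g(H)$. Up to a term not depending on $u$,

$$k(h,u)-k(h',u)=\langle h-h',u\rangle/(16q)+O(\|h-h'\|/p).\tag{10}$$

Since $\operatorname{Cov}(H)\succeq cI$, condition (1) holds, and the model lies in $\mathcal P$.

**The truth fits worse than zero.** Let $\Pi$ project onto the orthogonal complement, in $\mathbb R^n$, of the trigonometric polynomials of degree less than $m$ evaluated at the $\Theta_i$. We have $\mathbb E[Y\psi(X_1)]=a^2/4-\theta/2=0$, and hence $\mathbb E(Y-f_0)^2=1+\theta^2/2$.

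The conditional mean of $Y-f_0$ given $H$ is $a\cos m\Theta$, which is orthogonal to the first $2m-1$ Fourier basis functions. Their empirical Gram matrix is within $o_P(1)$ of the identity. Hence $\|(I-\Pi)(Y-f_0)\|^2=O_P(m)$, and

$$\|\Pi(Y-f_0)\|^2=n(1+\theta^2/2)+O_P(\sqrt n),\qquad\|Y\|^2=n.\tag{11}$$

**An event that does not depend on the kernel.** Put $c_0=1/6$, $c_1=1/256$, $c_*=c_0-c_1$ and $\epsilon_n=\sqrt{n\log n/p}$. Define

$$D_{il}=\|X_i-X_l\|^2/p,\qquad\bar D_{il}=c_0-c_1\cos(\Theta_i-\Theta_l),\qquad\Xi=p^{-1}\sum_{j\ge2}E_{\cdot j}E_{\cdot j}^\top.$$

Condition on the confounders. For $i\ne l$, the mean of $D_{il}$ is $\bar D_{il}+O(1/p)$. The mean of $2\Xi$ is diagonal, with entries $c_*+O(1/p)$, and the mean of $XX^\top/p$ dominates that of $\Xi$. Both matrices are sums of independent positive semidefinite terms of norm at most $n/p$. By Hoeffding and matrix Chernoff, with probability tending to one,

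$$\max_{i\ne l}|D_{il}-\bar D_{il}|\le C\sqrt{\frac{\log n}p},\qquad\|2\Xi-c_*I\|\le C\epsilon_n,\qquad2XX^\top/p\succeq c'I,\tag{12}$$

where $c'=(1-C\epsilon_n)c_*$. Work on this event, fix any $\Sigma\in\mathcal S$, and put

$$w=\sigma^2+\kappa(0)-\kappa(c_*)=\sigma^2+\int(1-e^{-\gamma c_*})\,d\Lambda.$$

No constant below depends on $\Sigma$. Functions of $D$ and $\bar D$ are taken entrywise.

**A lower bound on $\Sigma$.** By (12), $D=D'+c'(\mathbf 1\mathbf 1^\top-I)$, where $D'$ is the squared-distance matrix of the Gram matrix $XX^\top/p-c'I/2$. Therefore

$$e^{-\gamma D}=e^{-\gamma c'}e^{-\gamma D'}+(1-e^{-\gamma c'})I\succeq(1-C\epsilon_n)(1-e^{-\gamma c_*})I.$$

Here we used that $e^{-\gamma D'}\succeq0$ and that $t\mapsto1-e^{-\gamma t}$ is concave. Integrating over $\gamma$ gives

$$\Sigma\succeq(1-C\epsilon_n)wI.\tag{13}$$

**An upper bound on $\Pi\Sigma\Pi$.** For $t\ge c_*/2$, we have $|\kappa'(t)|+|\kappa''(t)|\le Cw$, because $(\gamma+\gamma^2)e^{-\gamma c_*/2}\le C(1-e^{-\gamma c_*})$. Taylor expansion off the diagonal gives

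$$\Sigma=wI+\kappa(\bar D)+\kappa'(\bar D)\circ(D-\bar D+c_*I)+R,\qquad\|R\|\le Cw\epsilon_n^2,\tag{14}$$

where $\circ$ is the entrywise product.

Next, $\kappa(c_0-c_1y)=\sum_{j\ge0}a_jy^j$ with $a_j\ge0$. For $j\ge1$,

$$a_j=\Big(\frac{c_1}{c_0}\Big)^j\int e^{-\gamma c_0}\frac{(\gamma c_0)^j}{j!}\,d\Lambda\le40^{-j}\int(1-e^{-\gamma c_0})\,d\Lambda\le C40^{-j}w.$$

Thus, up to entrywise errors $Cwn^{-3}$, both $\kappa(\bar D)$ and $\kappa'(\bar D)$ are polynomials of degree at most $m-2$ in $\cos(\Theta_i-\Theta_l)$. In particular, $\|\Pi\kappa(\bar D)\Pi\|\le Cwn^{-2}$.

For $j\ge2$, use the identity $X_{ij}X_{lj}=X_{ij}\phi_j(H_l)+\phi_j(H_i)E_{lj}+E_{ij}E_{lj}$. It shows that

$$D-\bar D=F_1+F_2-2\Xi+R',\qquad|R'_{il}|\le1/p.$$

Here $F_1$ and $F_2$ have bounded entries. Each row of $F_1$, and each column of $F_2$, is a trigonometric polynomial of degree at most one evaluated at the $\Theta_i$. Multiplying by the truncated $\kappa'(\bar D)$ keeps the degree below $m$, so

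$$\|\Pi\{\kappa'(\bar D)\circ(F_1+F_2)\}\Pi\|\le Cwn^{-2}.$$

The matrix $-\kappa'(\bar D)$ is positive semidefinite, being a nonnegative combination of entrywise powers of $(\cos(\Theta_i-\Theta_l))_{i,l}$. Its diagonal is at most $Cw$. Schur's inequality $\|A\circ M\|\le\max_iA_{ii}\|M\|$, valid for $A\succeq0$, and (12) give $\|\kappa'(\bar D)\circ(c_*I-2\Xi)\|\le Cw\epsilon_n$. The term $R'$ contributes at most $Cwn/p$. Substituting into (14),

$$\|\Pi\Sigma\Pi\|\le(1+C\epsilon_n)w.\tag{15}$$

**Conclusion.** By Cauchy–Schwarz, $\|\Pi v\|^4\le\|v\|_{\Sigma^{-1}}^2\|\Pi v\|_\Sigma^2$ for every $v$. If $f$ satisfies the premise of the theorem, then (15) and (13) give

$$\|\Pi(Y-f)\|^2\le(1+C\epsilon_n)w\|Y\|_{\Sigma^{-1}}^2\le(1+C\epsilon_n)n.$$

The assumption on $p$ ensures $\epsilon_n=o(\theta^2)$. Comparing with (11), we obtain $\|\Pi(f-f_0)\|\ge c\theta^2\sqrt n$. Since $\Pi\mathbf 1=0$,

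$$R_{\mathbb P_n}(f)\ge c\theta^4\ge c(\log n)^{-8\beta}.\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1 Properties of the localized loss

Put $\varsigma=b^\beta$. For large $n$, we have $\varsigma\le b\le1$ and $\varsigma^2\ge\log n/\min(n,p)$.

**Lemma C.1.** The localized loss is $C\varsigma$-stable. Under Assumptions 1 and 3, with high probability, $T\ge cn$ and

$$\|v\|_W^2\le C\varsigma^2(\log n)^{2\beta}\,T\qquad\text{for all }v\in C^\beta(1).$$

*Proof.* **Stability.** Changing one column moves each $z_i$ by at most $1/p$. Each weight $w_{il}$ changes by a factor of at most $e^{4/(pb)}$. Since $\|z_l-z_i\|\le1$, each $\Psi(z_l-z_i)$ moves by at most $C/p$.

The latter change alters the square root of the objective in (3) by at most $C\|u\|/p$. That square root is at least $\varsigma\|u\|$. The objective therefore changes by a factor of at most $e^{C/(p\varsigma)}\le e^{C\varsigma}$, uniformly in $v,a,u$. This bound survives minimization, summation over $i$, and division by $\|Q\|$, with a larger $C$.

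**Geometry.** Define $\zeta(h)=n^{-1/2}(k(h,H_l))_{l\le n}$. As a map into Euclidean space, it has $\beta$-Hölder norm at most $C$. The functions $u\mapsto\{k(h,u)-k(h',u)\}^2/\|h-h'\|^2$ are uniformly bounded and uniformly Lipschitz on the cube. They therefore satisfy a uniform law of large numbers, uniformly in the law of $H$. Together with (1) and Hoeffding's inequality, this gives, with high probability,

$$c\|h-h'\|\le\|\zeta(h)-\zeta(h')\|\le C\|h-h'\|\ \text{ for all }h,h',\qquad\max_i\|z_i-\zeta(H_i)\|\le C\varsigma.\tag{16}$$

The diagonal of $XX^\top$ contributes at most $n^{-1/2}$ to the last bound. We work on this event. With $a_{il}=e^{-\|z_i-z_l\|/b}$,

$$ce^{-C\|H_i-H_l\|/b}\le a_{il}\le Ce^{-c\|H_i-H_l\|/b}.$$

Partition the cube into at most $(2/b)^q$ cells of side at most $b$, indexed by their grid positions $I\in\mathbb Z^q$. Let cell $I$ contain $n_I$ observations. For $i$ in cell $I$, the sum $d_i=\sum_la_{il}$ satisfies

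$$cn_I\le d_i\le C\bar d_I,\qquad\bar d_I:=\sum_{I'}n_{I'}e^{-c\|I-I'\|},\qquad\sum_I\bar d_I\le Cn.$$

The lower bound gives $\sum_iw_{il}\le C\sum_{I\in\mathbb Z^q}e^{-c\|I\|}\le C$ for every $l$. Since $Q_i\preceq\operatorname{diag}(w_{i1},\dots,w_{in})$, we obtain $\|Q\|\le C$.

**The trace.** Fix $i$ in cell $I$. By (16) and Taylor's theorem, for $l$ in this cell, $\Psi(z_l-z_i)$ is within $C\varsigma$ of a vector-valued polynomial in $H_l$ of degree at most $r$.

Let $\Pi_I$ restrict a vector to the cell and project out the polynomials of degree at most $r$. Their dimension is at most $k_0=\binom{q+r}r$. For all $a,u$,

$$\|\Pi_Iv\|^2\le2\sum_{l\text{ in cell }I}\{v_l-a-\langle u,\Psi(z_l-z_i)\rangle\}^2+Cn_I\varsigma^2\|u\|^2.$$

Within the cell, $w_{il}\ge c/d_i$, and $n_I\le Cd_i$. The right side is therefore at most $Cd_i$ times the objective in (3). Hence $\operatorname{tr}Q_i\ge c(n_I-k_0)_+/\bar d_I$. By Cauchy–Schwarz,

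$$\operatorname{tr}Q\ge c\sum_I\frac{(n_I-k_0)_+^2}{\bar d_I}\ge c\,\frac{\{n-k_0(2/b)^q\}^2}{Cn}\ge cn.$$

Since $\|Q\|\le C$, it follows that $T\ge cn$.

**Smooth functions.** Let $v\in C^\beta(1)$. We claim that for each $i$ there is a vector $u$ with $\|u\|\le C$ and

$$|v(h)-v(H_i)-\langle u,\Psi(\zeta(h)-\zeta(H_i))\rangle|\le C\|h-H_i\|^\beta\quad\text{for all }h.\tag{17}$$

For $r=0$, this is Lipschitz continuity.

For $r\ge1$, let $A$ be the Jacobian of $\zeta$ at $H_i$. By (16), $\|A^+\|\le C$. The map $t(h)=A^+\{\zeta(h)-\zeta(H_i)\}$ vanishes at $H_i$ and has identity derivative there. The Taylor polynomial of a monomial in $t(h)$ is thus the same monomial in $h-H_i$, plus terms of higher degree with bounded coefficients. Solving this triangular system matches the Taylor polynomial of $v-v(H_i)$ up to degree $r$, with bounded coefficients. Each monomial used is a linear functional of $\Psi(\zeta(h)-\zeta(H_i))$ of bounded norm. This proves (17).

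Insert this $u$ and $a=v(H_i)$ into (3). By (16) and (17),

$$v^\top Q_iv\le C\sum_lw_{il}\|H_l-H_i\|^{2\beta}+C\varsigma^2\le C\varsigma^2(\log n)^{2\beta}.$$

The last step uses $w_{il}\le a_{il}\le n^{-2}$ when $\|H_l-H_i\|\ge Cb\log n$. Sum over $i$ and use $\operatorname{tr}Q\ge cn$. ∎

### C.2 Proof of Theorem 5.1

By Lemma C.1, $\Omega$ holds with high probability for $N=cn$ and $\rho_X=\rho_Y=C\varsigma(\log n)^\beta$, and we may take $\delta=C\varsigma$. The quantity $\varsigma$ decays polynomially in $n$, and $\alpha>1/2$. Hence $\eta\to0$ and

$$\tau_0^2\le C\{n^{-2\alpha/(2\alpha+1)}+\varsigma^4(\log n)^{4\beta}\}\le C\mathcal R_n.$$

Theorem 3.1 gives the general claims. The special case follows because $q<\beta(4+2/\alpha)$ is equivalent to $4\beta/q>2\alpha/(2\alpha+1)$. ∎

### C.3 Proof of Proposition 5.2

We combine the random-sign mixtures of Robins et al. (2009) with Assouad's method. Let $H$ be uniform on a regular grid of $M=m^q$ points, where

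$$m=\big\lceil C_1n^{2/\{q+\beta(4+2/\alpha)\}}\big\rceil,\qquad a=m^{-\beta}/6,\qquad B=\lfloor a^{-2/\alpha}\rfloor.$$

The assumption on $q$ gives $M\ge n$. Assign independent random signs to the grid points. Interpolate them by disjoint bumps, obtaining $\chi\in C^\beta(Cm^\beta)$ with $|\chi|\le1$.

Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. For $\omega\in\{-1,1\}^B$, let $\psi_\omega(x)=\sum_{t\le B}\omega_t\psi(Bx-t+1)$. Set

$$\pi_1=1+a\chi\psi_\omega,\qquad g=a\chi,\qquad f_0(x)=-a^2\psi_\omega(x_1).$$

Use (9) for $j\ge2$, and let $Y\in\{-1,1\}$ have conditional mean $f_0+g$. By (10) and $a^2B^\alpha\le1$, all these models lie in $\mathcal P$.

Reveal $H$, so that the covariates $j\ge2$ carry no information about $\omega$. At a given grid point, the density of $(X_1,Y)$ relative to the uniform law is

$$(1+a\chi\psi_\omega)\{1+y(a\chi-a^2\psi_\omega)\}=1+\chi A_\omega,\qquad A_\omega=a(y+\psi_\omega-a^2y\psi_\omega^2).$$

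Here $A_\omega$ has mean zero and $|A_\omega|\le3a\le1/2$. If $\omega$ and $\omega'$ differ in one sign, then $\|A_\omega-A_{\omega'}\|_{L^2}\le2a/\sqrt B$.

Suppose that the grid point carries $k$ observations. Averaging over its sign gives the joint density

$$\sum_{J\subseteq\{1,\dots,k\},\ |J|\text{ even}}\ \prod_{i\in J}A_\omega(x_i,y_i)\ \ge\ 2^{-k}.$$

The differences between these terms under $\omega$ and $\omega'$ are orthogonal for distinct $J$. The difference vanishes for empty $J$, and otherwise has norm at most $|J|(3a)^{|J|-1}2a/\sqrt B\le12a^2/\sqrt B$. The squared Hellinger distance at this grid point is therefore at most $C4^k\mathbf 1\{k\ge2\}a^4/B$.

For $k\sim\operatorname{Bin}(n,1/M)$, we have $\mathbb E[4^k\mathbf 1\{k\ge2\}]\le C(n/M)^2$. Summing over the conditionally independent grid points bounds the total squared Hellinger distance by

$$Cn^2a^4/(MB)\le Cn^2m^{-q-\beta(4+2/\alpha)}.$$

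For large $C_1$, neighboring mixtures thus have total variation distance at most $1/2$. Under a uniform prior on $\omega$, any estimate of a given sign is then wrong with probability at least $1/4$. Consequently, with probability at least $1/8$, at least $B/8$ signs are wrong.

Estimate the signs from the inner products of $\tilde f$ with the $B$ centered, orthogonal bumps. On the event above, Bessel's inequality gives $R_\mu(\tilde f)\ge ca^4$, which is the stated rate. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 6.1

Suppose that $f_0-f=\sum_j\Delta_jx_j$ with all $\Delta_j\ge0$, as is true initially. The pseudo-response is $Z=\sum_j\Delta_j(X_j-\sqrt\varrho H)+\varepsilon$, and $\mathbb E[ZX_j]=(1-\varrho)\Delta_j$. The root therefore splits on an index $j$ that maximizes $\Delta_j$. A stump fits $(1-\varrho)\Delta_jx_j$, which proves the first claim.

By sign symmetry, $\mathbb E[Z\mid X_j,X_k]$ is an odd function of two signs, and hence linear. Since $\mathbb E[X_jX_k]=\varrho$,

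$$\mathbb E[Z\mid X_j,X_k]=\frac{(\Delta_j-\varrho\Delta_k)X_j+(\Delta_k-\varrho\Delta_j)X_k}{1+\varrho}.$$

In either child, the gain from splitting on $k$ is proportional to $(\Delta_k-\varrho\Delta_j)^2$. As $\varrho>1/2$, this is uniquely maximized over $\Delta_k\in[0,\Delta_j]$ at $\Delta_k=0$. Both children therefore choose the first unused covariate. With $\nu'=\nu/(1+\varrho)$, the update is

$$(\Delta_j,0)\longmapsto\big((1-\nu')\Delta_j,\ \varrho\nu'\Delta_j\big).$$

After $m$ rounds, exactly $m+1$ coefficients are positive. By the definition of $\vartheta$, the sum $\sum_j\Delta_j^\vartheta$ always equals one. In the language of fragmentation theory, $\vartheta$ is the Malthusian exponent (Bertoin, 2006). Hölder's inequality gives

$$\sum_j\Delta_j\ge(m+1)^{-(1-\vartheta)/\vartheta}.$$

Conversely, the largest coefficient never increases. Every positive coefficient is therefore at least $\min(1-\nu',\varrho\nu')$ times the current largest one. Hence $\max_j\Delta_j\le C(m+1)^{-1/\vartheta}$, and

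$$\sum_j\Delta_j\le\max_j\Delta_j^{1-\vartheta}\le C(m+1)^{-(1-\vartheta)/\vartheta}.$$

The error equals $\varrho(\sum_j\Delta_j)^2+(1-\varrho)\sum_j\Delta_j^2$, so both bounds follow.

As $\nu\to0$, the defining equation forces $\vartheta\to1$ and $(\varrho\nu')^\vartheta\sim\nu'$. Thus $(\nu')^{1-\vartheta}\to\varrho$. If $m+1\le C/\nu'$, the lower bound is at least $\varrho^3-o(1)$. ∎

### D.2 Proof of Proposition 6.2

Let $S$ be the set of relevant covariates, and let $f^*$ be the $L^2$ projection of $f_0$ onto $V_S$. Then $\|f_0-f^*\|_\infty\le CB^{-\alpha}$.

For each $J$ of size $s$, the centered functions in $V_J+V_S$ have an orthonormal basis $e_J$ formed from tensor products of the entries of $(1,e)$. It satisfies $\|e_J\|^2\le CB^s$, and its conditional covariance is at least $L^{-2s}I$.

Apply Lemma A.1 to $(e_J,B^\alpha(f_0-f^*))$, with $d=2s$ and $D=B^s$. The joint conditional densities of at most $2s$ covariates lie in $C^\beta(C)$ as functions of $h$. Lemma C.1 therefore verifies the hypotheses, with $N=cn$ and $\delta,\rho_X,\rho_Y\le C\varsigma(\log n)^\beta$. Moreover, $\eta_D\to0$ because $\alpha>s/2$. A union bound covers all $J$.

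For the selected $J$, write $\hat f-f^*=e_J^\top\Delta$ up to a constant. Optimality of $\hat f$, together with (4) and (5), gives

$$cT\|\Delta\|^2\le\|\hat f-f^*\|_W^2\le2(\hat f-f^*)^\top W(f_0-f^*+g+\varepsilon)\le CT\|\Delta\|\big\{B^{-\alpha}+\sqrt{B^s/n}+\varsigma^2(\log n)^{2\beta}\big\}.$$

Finally, $R_{P_X}(\hat f)\le C(\|\Delta\|^2+B^{-2\alpha})$, which gives the result. ∎
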